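\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\opnorm}[1]{\lVert #1 \rVert_{\mathrm{op}}}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
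\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Oracle Tradeoffs and a Stepsize Barrier for\\ Uniform Sampling from Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove lower bounds for sampling algorithms that may combine exact projection, separation and membership queries to a convex body $K\subset\R^d$ containing the unit ball. Our first result concerns one call to the restricted Gaussian oracle (RGO) of the proximal sampler, with no information about $K$ stored from earlier calls. Let the stepsize be $\eta\le 1$, and let $L=d\sqrt{\eta}$ exceed a universal constant. An implementation with small constant error in total variation that makes $p$ projection, $s$ separation and $q$ membership queries in expectation must have
\[
p=\tilde\Omega(\sqrt L),\qquad\text{or}\qquad s=\Omega(L),\qquad\text{or}\qquad q=\tilde\Omega\big(L^2/(p+1)^2\big).
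\]
Hence a call can cost $\cO(1)$ queries only if $\eta=\cO(1/d^2)$, which is the stepsize attained by Dang and Liang. With $\cO(1)$ projections, no separation queries and access to the previous iterate, the optimal number of membership queries per call is $d^2\eta$ up to logarithmic factors. Our second result is the same tradeoff, with $L=d$, for the total cost of any uniform sampler with small constant error. It holds even from a $2$-warm start and on bodies of bounded covariance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The oracle complexity of drawing a uniform point from a convex body $K\subset\R^d$ has been studied since the first polynomial-time sampler of Dyer, Frieze and Kannan \cite{DFK91}. Most of this work assumes a membership oracle. If $K$ contains the unit ball and has bounded covariance, then $\tilde\cO(d^2)$ membership queries suffice from a warm start \cite{KVZ24,LPST26}. Convex optimization offers stronger kinds of access. An exact projection oracle, for instance, solves a convex program over $K$ in a single call. It is natural to ask how many membership queries such a call can replace.

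This question arises directly for the proximal sampler \cite{LST21,CCSW22}. With stepsize $\eta$, it needs $\tilde\cO(C_{\mathrm{PI}}/\eta)$ iterations from a warm start, where $C_{\mathrm{PI}}$ is the Poincar\'e constant of the uniform law. Each iteration calls the restricted Gaussian oracle (RGO), which samples a Gaussian of covariance $\eta I_d$ conditioned on $K$. Dang and Liang \cite{DL25} implement the RGO exactly at $\eta=1/d^2$. From a warm start, they use one projection and $\cO(1)$ expected proposals, each of which needs one membership test. They also give a version based on separation queries. Their stepsize is the same as that of the membership-based methods, and they ask whether its dependence on $d$ can be improved, as it has been for semi-smooth potentials \cite{FYC23}.

\textbf{Our contributions.} We show that no cheap implementation of the RGO allows a larger stepsize, and we quantify the cost of increasing it. An algorithm has \emph{cost} $(p,s,q)$ if it makes at most $p$ projection, $s$ separation and $q$ membership queries in expectation. The oracles are exact, queries are adaptive, and computation is free. Both results say that, for a universal constant $c>0$ and a large parameter $L$, at least one of the following must hold:
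\begin{equation}\label{eq:tradeoff}
p>\frac{c\sqrt L}{\log L},\qquad s>cL,\qquad q>\frac{cL^2}{(p+1)^2\log(p+2)\,\log L}.
\end{equation}
In both, the permitted error in total variation is a small universal constant.

\begin{itemize}
\item \textbf{A stepsize barrier for the RGO.} Theorem~\ref{theo:rgo} proves \eqref{eq:tradeoff} with $L=d\min\{1,\sqrt\eta\}$ for one RGO call. The call may use the previous iterate, but no other stored information about $K$. Consequently, $\cO(1)$ queries of any kind per call force $\eta=\cO(1/d^2)$, so the stepsize of \cite{DL25} is optimal up to a constant factor.

Now let $\eta\le1$, and suppose that a call makes $\cO(1)$ projections and no separation queries. Then it needs $\Omega(d^2\eta/\log d)$ membership queries, and Theorem~\ref{theo:upper} matches this up to logarithmic factors. The worst-case cost of such a call therefore cancels the factor $1/\eta$ in the iteration bound.

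\item \textbf{A tradeoff for every uniform sampler.} Theorem~\ref{theo:sampling} proves \eqref{eq:tradeoff} with $L=d$ for the total cost of an arbitrary sampler. It holds from a $2$-warm start, on bodies that contain the unit ball and have bounded covariance. Thus, with at most $cd$ separation queries and $p\le c\sqrt d/\log d$ projections, the projections reduce the membership cost below $d^2$ by a factor of at most $\tilde\cO((p+1)^2)$. For polylogarithmic $p$, this matches the known upper bound up to logarithmic factors.
\end{itemize}

\paragraph*{Comparison to prior works.}
For membership queries alone, Vempala \cite{Vem26} recently proved that uniform sampling requires $\Omega(d^2/\log^2 d)$ queries, improving the linear bound of \cite{GRV15}. His hard bodies are parallelepipeds, and the algorithm has no warm start. The case $p=s=0$ of Theorem~\ref{theo:sampling} gives $\Omega(d^2/\log d)$ with a warm start and bounded covariance. More importantly, the bound survives the addition of the two stronger oracles. Liu, Peng, Stepin and Tang \cite{LPST26} prove a nearly cubic membership lower bound for the different task of isotropic rounding. Lower bounds for smooth log-concave sampling with gradient queries appear in \cite{CdLLN23}. For the RGO itself, Vence-Nogueira \cite{VN26} determines the dimension-free number of value queries when the potential is Lipschitz and possibly nonconvex. None of these results allows projections onto an unknown body.

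Our proof uses the product partitions of Rademacher and Vempala \cite{RV08}, which also underlie \cite{Vem26}: if the oracle reports the first violated constraint, then independent constraints stay independent given the transcript. As in \cite{LPST26}, we hide the center of mass of a random body and bound the information that queries give about it. The warm start is handled by planting, a standard device for random constraint satisfaction problems \cite{AC08}.

Two further observations drive the tradeoff. First, an exact projection also preserves the product structure, provided that it reveals the constraints that are tight at its answer. Second, one \emph{known} constraint, which removes little volume, ensures that few hidden constraints are tight at any point. Roughly, we hide $n$ constraints of $k$ bits each, and a sampler must learn a constant fraction of these $nk$ bits. A membership query reveals about $\log n$ bits and a separation query about $k$ bits. A projection reveals only about $\sqrt{nk}$ constraints. The choice $k\approx n/(p+1)^2$ gives \eqref{eq:tradeoff}.

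\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation, definitions, and assumptions}

We write $\norm{\cdot}$ for the Euclidean norm, $\opnorm{\cdot}$ for the operator norm and $\TV$ for total variation distance. Logarithms are natural, $a_+=\max\{a,0\}$, and $\clip(a)=\max\{-1,\min\{a,1\}\}$. The symbols $\tilde\cO$ and $\tilde\Omega$ hide logarithmic factors. The uniform law on $K$ is $\pi_K$, and $\cN(y,\eta I_d)|_K$ is the Gaussian law conditioned on $K$.

\textbf{Oracles.} A membership query at $x$ reports whether $x\in K$. A separation query reports either that $x\in K$, or a vector $g\neq0$ with $\inner{g}{x-x'}\ge0$ for all $x'\in K$. A projection query at $y$ returns the point $\proj_K(y)$ of $K$ nearest to $y$. An algorithm is a measurable randomized procedure, and its guarantees must hold for every valid separation oracle.

\textbf{Warmness.} A law $\mu$ is $M$-warm if $\mu(A)\le M\pi_K(A)$ for all measurable $A$.

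\textbf{Cheap costs.} A triple $(p,s,q)$ of nonnegative numbers is \emph{$(L,c)$-cheap} if all three inequalities in \eqref{eq:tradeoff} fail.

\textbf{Standing assumption.} Every body in this paper satisfies the following case of the geometric assumption in \cite{DL25}.
\begin{itemize}
\item[(A1)] $K\subset\R^d$ is closed and convex, and $B(0,1)\subseteq K\subseteq B(0,16\sqrt d)$.
\end{itemize}

\subsection{The proximal sampler}

From a point $x\in K$, one iteration of the proximal sampler with stepsize $\eta$ performs two steps:
\begin{enumerate}[nosep]
\item draw $y\sim\cN(x,\eta I_d)$;
\item draw the next iterate from $\cN(y,\eta I_d)|_K$.
\end{enumerate}
Step 2 is the RGO. If $x\sim\pi_K$, then $\cN(y,\eta I_d)|_K$ is the conditional law of $x$ given $y$, so the iteration preserves $\pi_K$.

\begin{definition}\label{def:rgo}
Fix $d$ and $\eta$. An \emph{$\epsilon$-implementation of the RGO with cost $(p,s,q)$} is an algorithm with the following property for every $K$ satisfying (A1). Given $x\sim\pi_K$ and $y\sim\cN(x,\eta I_d)$, it returns $x'$ with
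\[
\E\,\TV\big(\Law(x'\mid x,y),\ \cN(y,\eta I_d)|_K\big)\le\epsilon .
\]
Its expected numbers of projection, separation and membership queries, averaged also over $(x,y)$, are at most $p$, $s$ and $q$.
\end{definition}

This definition is generous. The chain is already stationary, the output may be approximate, and the algorithm sees the previous iterate $x$. The implementations in \cite{DL25} are exact and use only $y$.

\section{A family of hard convex bodies}
\label{sec:hard}

This section constructs the hard bodies and shows that a cheap algorithm which nearly preserves their uniform law can barely move $k$ of the coordinates. Let $\gamma>0$ be a small universal constant, to be fixed in Section~\ref{sec:rgo}. The numerical constants written out below do not depend on $\gamma$. Take integers $n,k\ge1$ with $N:=n+k\le d$, and set
\[
\delta=\sqrt{k/n},\qquad \lambda=\sqrt{2\log(1/\delta)},\qquad m=9n\lambda\delta/\gamma .
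\]
Throughout this section we assume
\begin{equation}\label{eq:params}
\delta\le\gamma,\qquad k\ge\max\{1/\gamma,\ \log(n+1)\}.
\end{equation}
Since $\gamma$ is small, this implies $\lambda\ge1$, $\lambda\delta\le1/18$ and $k\ge4$.

\subsection{The construction}

Write points of $\R^N$ as $w=(z,t)$ with $z\in\R^n$ and $t\in\R^k$. For $\beta\in\{\pm1\}^k$, let $X(\beta,t)=\inner{\beta}{t}/\sqrt n$. If $\beta$ is uniform and $t\in[-1,1]^k$, then $X=X(\beta,t)$ is symmetric, and
\begin{equation}\label{eq:moments}
\E X^2\le\delta^2,\qquad \E X^4\le3\delta^4,\qquad \E e^{\theta X}\le e^{\theta^2\delta^2/2}\quad(\theta\in\R).
\end{equation}
The hidden object is a matrix $b\in\{\pm1\}^{n\times k}$ with rows $b_1,\dots,b_n$. Define
\begin{align*}
G^0_b&=\big\{(z,t)\in[-1,1]^N:\ z_i\le X(b_i,t)\text{ for }i=1,\dots,n\big\},\\
G_*&=\Big\{(z,t)\in[-1,1]^N:\ \sum_{i=1}^n(z_i+3\lambda\delta)_+\le 5n\lambda^2\delta^2/\gamma\Big\},\qquad G_b=G^0_b\cap G_* .
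\end{align*}
We call $z_i\le X(b_i,t)$ the $i$-th \emph{wall}. The set $G_*$ does not depend on $b$. Its purpose is to prevent a point from touching many walls at once.

Next we place $G_b$ in $\R^d$ at a typical scale of order $N/d$. Let $w_0$ be the point with $z=(-\frac12,\dots,-\frac12)$ and $t=0$. For $v\in\R^{d-N}$, set
\[
\rho(v)=\frac Nd+2-\norm v,\qquad x(w,v)=\big(3\rho(v)(w-w_0),\,v\big),
\]
and define
\[
K_b=\{x(w,v):w\in G_b,\ \norm v\le2\},\qquad K_*=\{x(w,v):w\in G_*,\ \norm v\le2\}.
\]
If $d=N$, there is no $v$, we have $\rho=3$, and $K_b=9(G_b-w_0)$. Every $x\in K_*$ has a unique representation $x=x(w,v)$. We write $t(x)$ for the $t$-part of $w$, and put $t(x)=0$ for $x\notin K_*$. Thus $t(x)\in[-1,1]^k$ always.

Write $x=(\xi,\zeta,v)\in\R^n\times\R^k\times\R^{d-N}$. The function
\[
h_{i,\beta}(x)=\xi_i-\inner{\beta}{\zeta}/\sqrt n-\tfrac32\rho(v)
\]
is convex, and it equals $3\rho(v)(z_i-X(\beta,t))$ on $K_*$. Hence
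\begin{equation}\label{eq:Kb}
K_b=\{x\in K_*:\ h_{i,b_i}(x)\le0\text{ for all }i\}.
\end{equation}

\begin{lemma}\label{lem:geometry}
The set $K_*$ is a convex body, and every $K_b$ satisfies (A1). If $x(w,v)\sim\pi_{K_b}$, then $w$ is uniform on $G_b$ and independent of $v$. The law of $v$ does not depend on $b$, and $\E\rho(v)\le5N/d$.
\end{lemma}

\begin{proof}
On $B(w_0,1/3)$ we have $z_i\le-1/6\le-3\lambda\delta$ and $z_i-X(b_i,t)\le-\frac12+\frac13\sqrt{1+\delta^2}<0$. So this ball lies in $G_b$. The sets $K_*$ and $K_b$ are described by $\norm v\le 2$ and the condition that a gauge function of $(\xi,\zeta)$ is at most the concave function $3\rho(v)$. They are therefore closed and convex. Since $\rho(v)\ge1$ for $\norm v\le1$, we get $B(0,1)\subseteq K_b$. The outer bound follows from $\rho\le3$ and $\norm{w-w_0}\le\frac32\sqrt N$.

The Jacobian of $(w,v)\mapsto x(w,v)$ is $(3\rho(v))^N$, which gives the claims about independence. If $d=N$, then $\rho=3$. Otherwise $r=1-\norm v/2$ has density proportional to $(N/d+2r)^N(1-r)^{d-N-1}$ on $[0,1]$. The ratio of this density to the $\mathrm{Beta}(N+1,d-N)$ density is decreasing. Hence $\E r\le(N+1)/(d+1)\le2N/d$, and $\E\rho=N/d+2\E r\le5N/d$.
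\end{proof}

\subsection{The planted distribution}

Let $\PP_0$ be the uniform law on the set of pairs $\{(b,w):w\in G_b^0\}$, with respect to counting measure in $b$ and Lebesgue measure in $w$. Let $\PP$ be $\PP_0$ conditioned on $w\in G_*$. Under both laws we draw $v$ independently from its law in Lemma~\ref{lem:geometry}, and set $x=x(w,v)$. Under $\PP$, the point $x$ is uniform on $K_b$ given $b$. Expectations under $\PP_0$ and $\PP$ are written $\E_0$ and $\E_{\PP}$.

The statistic of $b$ that a sampler has to learn is
\[
u=\frac1{\sqrt n}\sum_{i=1}^nb_i\in\R^k .
\]
Call $b$ \emph{regular} if at most $m$ walls are tight at every point of $G_b$.

\begin{lemma}\label{lem:planted}
The following statements hold under $\PP_0$.
\begin{enumerate}[label=\alph*)]
\item The vector $t$ is uniform on $[-1,1]^k$. Given $t$, the pairs $(b_i,z_i)$ are i.i.d., and $b_i$ has density $1+\clip X(\cdot,t)$ relative to the uniform law. Given $w$, the matrix $b$ is uniform on the product set $\prod_i\{\beta:z_i\le X(\beta,t)\}$.
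\item $\PP_0(w\notin G_*)\le\gamma$. In particular, $\TV(\PP,\PP_0)\le\gamma$ and $\PP\le2\PP_0$.
\item $\norm{\E_0[u\mid t]-t}\le\delta\sqrt k$ and $\E_0\norm u^2\le9k$.
\item $\PP_0(b\text{ is not regular})\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Given $(b_i,t)$, the coordinate $z_i$ ranges over an interval of length $1+\clip X(b_i,t)$. By symmetry, the average of this length over uniform $b_i$ is exactly $1$, whatever $t$ is. Hence, given $t$, the pair $(b_i,z_i)$ has density $2^{-k}\mathbf 1\{-1\le z_i\le\min(1,X(b_i,t))\}$, and all the claims follow.

b) With $\beta$ uniform and $X=X(\beta,t)$, this density gives
\[
\E_0[(z_i+3\lambda\delta)_+\mid t]\le\tfrac12\E_\beta(X+3\lambda\delta)^2\le\tfrac12(1+9\lambda^2)\delta^2\le5\lambda^2\delta^2 .
\]
Now apply Markov's inequality.

c) We have $\E_0[b_i\mid t]=\E_\beta[\beta\clip X]$ and $\E_\beta[\beta X]=t/\sqrt n$. The coordinates of $\beta$ are orthonormal in $L^2$, and $|X-\clip X|\le X^2/4$. Bessel's inequality and \eqref{eq:moments} therefore give $\norm{\E_0[b_i\mid t]-t/\sqrt n}\le\delta^2$. Multiplying by $\sqrt n$ proves the first bound. By independence, $\E_0\norm{u-\E_0[u\mid t]}^2\le k$, so $(\E_0\norm u^2)^{1/2}\le(2+\delta)\sqrt k\le3\sqrt k$.

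d) Consider the convex function $F(t')=\sum_i(-X(b_i,t')/\delta-\lambda)_+$ on $[-1,1]^k$, and fix a vertex $t'$ of this cube. Given $t$, the rows are i.i.d.\ with density at most $2$. By \eqref{eq:moments}, each summand $Y_i$ of $F(t')$ satisfies
\[
\E_0[e^{\lambda Y_i}\mid t]\le1+2\,\E_\beta\, e^{-\lambda X(\beta,t')/\delta-\lambda^2}\le1+2e^{-\lambda^2/2}=1+2\delta .
\]
Hence $\PP_0(F(t')>4n\delta)\le e^{2n\delta-4\lambda n\delta}\le e^{-2n\delta}$. There are $2^k$ vertices, and $k\le n\delta$. By convexity, $F\le4n\delta$ on the whole cube with probability at least $1-e^{-k}\ge1-\gamma$.

On this event, take any $(z',t')\in G_b$ and consider the indices $i$ with $z'_i=X(b_i,t')$. Each one with $z'_i<-2\lambda\delta$ contributes more than $\lambda\ge1$ to $F(t')$, so there are at most $4n\delta$ of them. Each of the others contributes at least $\lambda\delta$ to the sum defining $G_*$, so there are at most $5n\lambda\delta/\gamma$ of them. The total is at most $m$.
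\end{proof}

\subsection{What the queries reveal}

We answer queries to $K_b$ with the following replies, each of which determines a valid ordinary answer.
\begin{itemize}
\item A membership or separation query at a point outside $K_*$ is answered using $K_*$ alone.
\item A membership query at $\bar x\in K_*$ returns the first index $i$ with $h_{i,b_i}(\bar x)>0$, or reports that there is none.
\item A separation query at $\bar x\in K_*$ returns this index together with $b_i$, or reports that there is none. The ordinary answer is a fixed subgradient of $h_{i,b_i}$ at $\bar x$.
\item A projection query at $\bar y$ returns the set $A=\{i:h_{i,b_i}(x^*)=0\}$ of walls that are tight at $x^*=\proj_{K_b}(\bar y)$, together with the rows $(b_i)_{i\in A}$.
\end{itemize}
The next proof shows how the last reply determines $x^*$. The \emph{transcript} $\tau$ is the sequence of replies.

\begin{lemma}\label{lem:product}
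Fix the input and the random seed of an algorithm that never makes more than $p'$ projection, $s'$ separation and $q'$ membership queries.
\begin{enumerate}[label=\alph*)]
\item The matrices $b$ that produce a given transcript form a product set along rows.
\item The regular matrices produce at most $\exp\big(2k(mp'+s')+q'\log(n+1)\big)$ transcripts.
\end{enumerate}
\end{lemma}

\begin{proof}
a) Intersections of product sets are product sets, so it suffices to treat one reply. A membership or separation reply imposes separate conditions on the rows, by \eqref{eq:Kb}.

For a projection, let $K_A=\{x\in K_*:h_{i,b_i}(x)\le0\text{ for }i\in A\}$. The convex sets $K_b$ and $K_A$ coincide near $x^*$. A local minimizer of the distance to $\bar y$ over $K_A$ is a global one, so $x^*=\proj_{K_A}(\bar y)$. Thus the reply determines $x^*$. We claim that another matrix $b'$ gives the same reply if and only if
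\[
b'_i=b_i\quad(i\in A),\qquad h_{i,b'_i}(x^*)<0\quad(i\notin A).
\]
These conditions are necessary, because the reply determines $x^*$ and its tight set. Conversely, they imply $x^*\in K_{b'}\subseteq K_A$. So $x^*$ is also the projection onto $K_{b'}$, and its tight set is $A$. The conditions define a product set.

b) A membership query has at most $n+1$ replies, and a separation query has at most $1+n2^k$. For regular $b$, a projection query has at most $(1+n2^k)^m$ replies. By \eqref{eq:params}, $1+n2^k\le e^{2k}$. The bound on the number of leaves of the decision tree follows by induction on the three remaining budgets.
\end{proof}

From now on, we consider costs $(p,s,q)$ that satisfy
\begin{equation}\label{eq:budget}
2k(mp+s)+q\log(n+1)\le\gamma^2nk .
\end{equation}
The following lemma is the main estimate. It says that such queries add little to what the starting point already reveals about $u$.

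\begin{lemma}\label{lem:mean}
Assume \eqref{eq:budget}. Let $(b,w)\sim\PP_0$, and let $\omega$ be independent of $(b,w)$. Consider an algorithm that receives $(w,\omega)$, uses no other randomness, and never makes more than $p/\gamma$, $s/\gamma$ and $q/\gamma$ queries of the three kinds to $K_b$. With $\cF=\sigma(w,\omega,\tau)$, we have
\[
\E_0\big\lVert\E_0[u\mid\cF]-t\big\rVert^2\le16\gamma k .
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:planted}(a) and~\ref{lem:product}(a), the conditional law of $b$ given $\cF$ is uniform on a product set $S_1\times\dots\times S_n$. We first bound the expected size of this set. Let $a_i$ be the fraction of $\beta\in\{\pm1\}^k$ with $z_i\le X(\beta,t)$. Given $(w,\omega)$, the observed transcript has probability $\prod_i|S_i|/(2^ka_i)$. With $H$ denoting Shannon entropy, this gives
\[
\E_0\sum_i\log\frac{2^k}{|S_i|}=\sum_i\E_0\log\frac1{a_i}+H(\tau\mid w,\omega).
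\]
Given $t$, the quantity $a_i$ is the value at $z_i$ of the density of $z_i$ on $[-1,1]$. Since $a\log(1/a)\le1/e$, we have $\E_0\log(1/a_i)\le2/e\le1$.

To bound the entropy, first reveal whether $b$ is regular, which costs at most $\log 2$. For regular $b$, Lemma~\ref{lem:product}(b) and \eqref{eq:budget} leave at most $e^{\gamma nk}$ transcripts. Otherwise there are at most $2^{nk}$, and this case has probability at most $\gamma$. Using $1/k\le\gamma$, we obtain
\begin{equation}\label{eq:info}
\E_0\sum_i\log\frac{2^k}{|S_i|}\le n+\log2+2\gamma nk\le4\gamma nk .
\end{equation}

Let $\mu_i=\E_0[b_i\mid\cF]$ be the barycenter of $S_i$. Jensen's inequality gives
\[
e^{\norm{\mu_i}^2}\le\frac1{|S_i|}\sum_{\beta\in S_i}e^{\inner{\mu_i}{\beta}}\le\frac{2^k}{|S_i|}\,e^{\norm{\mu_i}^2/2}.
\]
This is the standard level-one inequality $\norm{\mu_i}^2\le2\log(2^k/|S_i|)$; see, e.g., \cite{IMR14}.

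Finally, let $\bar\mu=\E_0[b_i\mid t]=\E_0[\mu_i\mid t]$, which is $\cF$-measurable and does not depend on $i$. The rows are independent given $\cF$, and they are also independent given $t$. Using these two facts in turn, we find for $i\ne j$ that
\[
\E_0\inner{\mu_i-\bar\mu}{\mu_j-\bar\mu}=\E_0\inner{b_i-\bar\mu}{b_j-\bar\mu}=0 .
\]
Therefore, by \eqref{eq:info},
\[
\E_0\big\lVert\E_0[u\mid\cF]-\E_0[u\mid t]\big\rVert^2=\frac1n\sum_i\E_0\norm{\mu_i-\bar\mu}^2\le\frac1n\sum_i\E_0\norm{\mu_i}^2\le8\gamma k .
\]
Lemma~\ref{lem:planted}(c), the triangle inequality and $\sqrt{8\gamma}+\delta\le4\sqrt\gamma$ complete the proof.
\end{proof}

\subsection{Cheap algorithms move slowly}

The next theorem applies to any procedure that nearly preserves the uniform law. It does not assume reversibility.

\begin{theorem}\label{theo:slow}
Assume \eqref{eq:params} and \eqref{eq:budget}. Let $\cG$ be a set of matrices with $\PP(b\in\cG)\ge1-4\gamma$. Consider an algorithm that, for every $b\in\cG$ and on input $x\sim\pi_{K_b}$, has cost $(p,s,q)$ and returns $x'$ with $\TV(\Law(x'),\pi_{K_b})\le\gamma$. Then
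\[
\E_{\PP}\big[\mathbf 1_{\{b\in\cG\}}\norm{t(x')-t(x)}^2\big]\le130\sqrt\gamma\,k .
\]
\end{theorem}

\begin{proof}
Stop the algorithm just before it would exceed $p/\gamma$, $s/\gamma$ or $q/\gamma$ queries of the respective kind. Let $t'=t(x')$ if the stopped algorithm has produced an output, and let $t'=0$ otherwise. For $b\in\cG$, Markov's inequality shows that stopping affects the run with probability at most $3\gamma$. So under $\PP$, the laws of $(b,t')$ and $(b,t)$ are within total variation distance $4\gamma+\gamma+3\gamma=8\gamma$.

Now run the stopped algorithm under $\PP_0$, on the input $x(w,v)$ and with the same oracles for $K_b$. Let $\omega$ consist of $v$ and the random seed. Then Lemma~\ref{lem:mean} applies, and $t'$ is $\cF$-measurable. By Lemma~\ref{lem:planted}(b), the laws of $(b,t')$ and $(b,t)$ under $\PP_0$ are within distance $10\gamma$.

Define $\phi_b(t)=\norm t^2-2\inner tu$. Expanding the squares gives the identity
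\begin{equation}\label{eq:identity}
\norm{t'-t}^2=\phi_b(t')-\phi_b(t)+2\inner{t'-t}{u-t}.
\end{equation}
Let $\theta(b)\in[0,1]$ be the total variation distance between the conditional laws of $t'$ and $t$ given $b$. Then $\E_0\theta(b)\le10\gamma$. The oscillation of $\phi_b$ on the cube is at most $k+4\sqrt k\norm u$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:planted}(c),
\[
\E_0[\phi_b(t')-\phi_b(t)]\le\E_0\big[\theta(b)(k+4\sqrt k\norm u)\big]\le13k\sqrt{10\gamma}\le42\sqrt\gamma\,k .
\]
For the last term in \eqref{eq:identity}, condition on $\cF$ and use $\norm{t'-t}\le2\sqrt k$ and Lemma~\ref{lem:mean}:
\[
2\,\E_0\inner{t'-t}{u-t}=2\,\E_0\inner{t'-t}{\E_0[u\mid\cF]-t}\le16\sqrt\gamma\,k .
\]
Hence $\E_0\norm{t'-t}^2\le58\sqrt\gamma\,k$, and so $\E_{\PP}\norm{t'-t}^2\le116\sqrt\gamma\,k$. Removing the stopping rule on $\{b\in\cG\}$ adds at most $3\gamma\cdot4k$.
\end{proof}

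It remains to choose $k$. The next lemma, proved in Appendix~\ref{appendix:params}, takes $k$ of order $N/((p+1)^2\log(p+2))$.

\begin{lemma}\label{lem:params}
For every sufficiently small $\gamma$, there are $c_1>0$ and $N_0$ with the following property. If $N\ge N_0$ and $(p,s,q)$ is $(N,c_1)$-cheap, then one can write $N=n+k$ so that \eqref{eq:params} and \eqref{eq:budget} hold.
\end{lemma}

\section{A stepsize barrier for the RGO}
\label{sec:rgo}

We now show that a correct RGO call moves $t$ by more than Theorem~\ref{theo:slow} permits. The second case of the lemma will be used in Section~\ref{sec:sampling}. Set $\alpha=e^{-12}$.

\begin{lemma}\label{lem:move}
Assume \eqref{eq:params}, and let $(b,x)\sim\PP$. Generate $\tilde x$ in either of the following ways:
\begin{enumerate}[label=\alph*)]
\item $y\sim\cN(x,\eta I_d)$ and $\tilde x\sim\cN(y,\eta I_d)|_{K_b}$, where $N\le d\sqrt\eta/120$;
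\item $\tilde x\sim\pi_{K_b}$, independently of $x$ given $b$.
\end{enumerate}
Then $\E_{\PP}\norm{t(\tilde x)-t(x)}^2\ge\alpha k/2$.
\end{lemma}

\begin{proof}
Fix $\sigma\ge2$, and let $\hat w=(\hat z,\hat t\,)=w+\sigma g$ with an independent $g\sim\cN(0,I_N)$. We claim that every randomized function $\tilde t$ of $(b,\hat w)$ satisfies
\begin{equation}\label{eq:noguess}
\PP\big(\norm{\tilde t-t}^2\le\alpha k\big)\le1/4 .
\end{equation}

To prove this, compare $\PP_0$ with a law $\QQ$ under which $t$, $b$, $\hat z$ and $\hat t$ are independent. Under $\QQ$, both $t$ and $b$ are uniform, $\hat t\sim\cN(0,\sigma^2I_k)$, and the $\hat z_i$ are i.i.d.\ with density
\[
f(r)=\int_{-1}^0\varphi(r-z)\,\D z,
\]
where $\varphi$ is the $\cN(0,\sigma^2)$ density. Given $t$, the likelihood ratio of $\PP_0$ to $\QQ$ is a product of one factor for $\hat t$ and $n$ factors for the pairs $(b_i,\hat z_i)$. The first has second moment $e^{\norm t^2/\sigma^2}\le e^{k/4}$ under $\QQ$. By Lemma~\ref{lem:planted}(a), each of the others has second moment
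\[
1+\E_\beta\int_{\R}\frac1{f(r)}\Big(\int_0^{\clip X(\beta,t)}\varphi(r-z)\,\D z\Big)^2\D r
\le1+\delta^2\sup_{|z|\le1}\int_{\R}\frac{\varphi(r-z)^2}{f(r)}\,\D r\le1+e\delta^2 .
\]
The first inequality is Cauchy--Schwarz. The second uses $1/f(r)\le\int_{-1}^0\varphi(r-z')^{-1}\D z'$ and
\[
\int_{\R}\frac{\varphi(r-z)^2}{\varphi(r-z')}\,\D r=e^{(z-z')^2/\sigma^2}\le e .
\]
Since $n\delta^2=k$, the full likelihood ratio has second moment at most $e^{k/4+ek}\le e^{3k}$.

Under $\QQ$, the vectors $t$ and $\tilde t$ are independent. A ball of radius $\sqrt{\alpha k}$ in $\R^k$ has volume at most $(2\pi e\alpha)^{k/2}$, so the event in \eqref{eq:noguess} has $\QQ$-probability at most $(\pi e\alpha/2)^{k/2}\le e^{-5k}$. By Cauchy--Schwarz, its $\PP_0$-probability is at most $e^{-k}$. Its $\PP$-probability is therefore at most $2e^{-k}\le1/4$.

Case b) follows at once, because $t(\tilde x)$ is a randomized function of $b$. In case a), condition on $v$ and on the last $d-N$ coordinates of $y$. Then $y$ is a function of $\hat w=w+\sigma g$ with $\sigma=\sqrt\eta/(3\rho(v))$, so $t(\tilde x)$ is a randomized function of $(b,\hat w)$. Lemma~\ref{lem:geometry} and Markov's inequality give
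\[
\PP(\sigma<2)=\PP\big(\rho(v)>\sqrt\eta/6\big)\le\frac{30N}{d\sqrt\eta}\le\frac14 .
\]
Together with \eqref{eq:noguess}, this shows that $\norm{t(\tilde x)-t(x)}^2>\alpha k$ with probability at least $1/2$.
\end{proof}

We now fix $\gamma$ small enough for Section~\ref{sec:hard} and Lemma~\ref{lem:cov} below, and such that
\begin{equation}\label{eq:gamma}
\alpha/2-4\gamma>130\sqrt\gamma,\qquad\alpha/16-3\gamma>12\gamma^{1/4}.
\end{equation}

\begin{theorem}\label{theo:rgo}
There are universal constants $\epsilon_0,c,L_0>0$ such that the following holds. Let $\eta>0$, and suppose that $L=d\min\{1,\sqrt\eta\}\ge L_0$. If an $\epsilon_0$-implementation of the RGO has cost $(p,s,q)$, then
\[
p>\frac{c\sqrt L}{\log L},\qquad\text{or}\qquad s>cL,\qquad\text{or}\qquad q>\frac{cL^2}{(p+1)^2\log(p+2)\,\log L}.
\]
\end{theorem}

\begin{proof}
Take $\epsilon_0=\gamma$ and $c=c_1/240^2$, and suppose that $(p,s,q)$ is $(L,c)$-cheap. Let $N=\lfloor L/120\rfloor$. For large $L_0$, we have $N\ge\max\{N_0,L/240\}$, so the cost is $(N,c_1)$-cheap. Choose $n$ and $k$ by Lemma~\ref{lem:params}.

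Consider the algorithm that receives $x\sim\pi_{K_b}$, draws $y\sim\cN(x,\eta I_d)$, and runs the implementation to obtain $x'$. Every $K_b$ satisfies (A1). Hence the law of $(x,x')$ is within total variation distance $\gamma$ of the law of $(x,\tilde x)$ in Lemma~\ref{lem:move}(a). In particular, the law of $x'$ is within $\gamma$ of $\pi_{K_b}$. Apply Theorem~\ref{theo:slow} with $\cG$ the set of all matrices. Since squared distances in the cube are at most $4k$, we obtain
\[
(\alpha/2-4\gamma)k\le\E_{\PP}\norm{t(x')-t(x)}^2\le130\sqrt\gamma\,k ,
\]
which contradicts \eqref{eq:gamma}.
\end{proof}

\begin{corollary}\label{cor:stepsize}
Under the assumptions of Theorem~\ref{theo:rgo}, we have $p+s+q=\Omega(\sqrt L/\log L)$. In particular, $\cO(1)$ expected queries per call force $\eta=\cO(1/d^2)$ as $d\to\infty$, and $d^{o(1)}$ queries force $\eta\le d^{-2+o(1)}$. If $\eta\le1$, $p=\cO(1)$, $s=0$ and $L$ is sufficiently large, then $q=\Omega(d^2\eta/\log L)$.
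\end{corollary}

\begin{proof}
Let $T=p+s+q$. The third alternative in Theorem~\ref{theo:rgo} implies $(T+1)^3\log(T+2)>cL^2/\log L$, so each alternative gives $T=\Omega(\sqrt L/\log L)$. For bounded $p$, $s=0$ and large $L$, only the third alternative is possible.
\end{proof}

The last bound is optimal up to logarithmic factors, because one large step can be simulated by many small ones. This construction is standard \cite{LST21,KVZ24,KZ25}, and Appendix~\ref{appendix:upper} verifies it in the sense of Definition~\ref{def:rgo}.

\begin{theorem}\label{theo:upper}
For $1/d^2\le\eta\le1$ and $0<\epsilon\le1/2$, there is an $\epsilon$-implementation of the RGO with $p=s=0$ and $q=\cO(d^2\eta\log^2(d/\epsilon))$.
\end{theorem}

\section{A tradeoff for every uniform sampler}
\label{sec:sampling}

Theorem~\ref{theo:rgo} treats a single call. We now bound the total cost of an arbitrary sampler, which may remember everything it has seen. We take $d=N$. The next lemma, proved in Appendix~\ref{appendix:cov}, shows that the hard bodies then have bounded covariance, so the difficulty does not come from a long direction.

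\begin{lemma}\label{lem:cov}
Assume \eqref{eq:params} with $\gamma$ sufficiently small, and let $d=N$. With $\PP$-probability at least $1-4\gamma$, we have $\opnorm{\Cov(\pi_{K_b})}\le6000$.
\end{lemma}

\begin{theorem}\label{theo:sampling}
There are universal constants $\epsilon_0,c,d_0>0$ such that the following holds for $d\ge d_0$. Consider an algorithm that receives a point $x\sim\mu_0$, but no description of $\mu_0$. Suppose that for every $K$ satisfying (A1) and $\opnorm{\Cov(\pi_K)}\le6000$, and for every $2$-warm $\mu_0$, it has cost $(p,s,q)$ and its output law is within total variation distance $\epsilon_0$ of $\pi_K$. Then
\[
p>\frac{c\sqrt d}{\log d},\qquad\text{or}\qquad s>cd,\qquad\text{or}\qquad q>\frac{cd^2}{(p+1)^2\log(p+2)\,\log d}.
\]
\end{theorem}

\begin{proof}
Take $\epsilon_0=\gamma$, $c=c_1$, $d_0=N_0$ and $N=d$. Suppose that the cost is $(d,c)$-cheap, and choose $n,k$ by Lemma~\ref{lem:params}. Let $\cG$ be the set of matrices for which the bound in Lemma~\ref{lem:cov} holds. Run the algorithm with $\mu_0=\pi_{K_b}$, and write $t=t(x)$ and $t'=t(x')$. Theorem~\ref{theo:slow} and Cauchy--Schwarz give
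\begin{equation}\label{eq:l1upper}
\E_{\PP}\Big[\mathbf 1_{\{b\in\cG\}}\sum_{j=1}^k|t'_j-t_j|\Big]\le12\gamma^{1/4}k .
\end{equation}

We obtain a contradiction from the other warm starts. Fix $b\in\cG$ and an index $j$, and write $\pi=\pi_{K_b}$. Let $\ell$ be a median of $t_j$ under $\pi$, and let $D_j(b)=\E_\pi|t_j-\ell|$. The law $\mu^+=\pi(\,\cdot\mid t_j\ge\ell)$ is $2$-warm, and $\E_{\mu^+}t_j=\E_\pi t_j+D_j(b)$. When started from $\mu^+$, the algorithm returns a point with $\E t'_j\le\E_\pi t_j+2\gamma$. So it moves $t_j$ by at least $D_j(b)-2\gamma$ on average. Since $\pi\ge\mu^+/2$, the run started from $\pi$ satisfies
\[
\E\big[\,|t'_j-t_j|\;\big|\;b\,\big]\ge D_j(b)/2-\gamma .
\]
Let $\tilde t=t(\tilde x)$ for an independent $\tilde x\sim\pi$. Then $\E[(\tilde t_j-t_j)^2\mid b]\le2\,\E[\,|\tilde t_j-t_j|\mid b]\le4D_j(b)$. Summing over $j$ and using Lemma~\ref{lem:move}(b), we find
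\[
\E_{\PP}\Big[\mathbf 1_{\{b\in\cG\}}\sum_jD_j(b)\Big]\ge\frac14\Big(\frac{\alpha k}2-4\gamma\cdot4k\Big)=\Big(\frac\alpha8-4\gamma\Big)k .
\]
The left side of \eqref{eq:l1upper} is therefore at least $(\alpha/16-3\gamma)k$, which contradicts \eqref{eq:gamma}.
\end{proof}

\begin{remark}
In Theorems~\ref{theo:rgo} and~\ref{theo:sampling}, a projection query may be replaced by a stronger one: the algorithm submits a convex function $f:\R^d\to\R$ and receives the minimizer of $f$ over $K$ of least norm. This includes linear optimization, and projection in any Euclidean metric. Indeed, Lemma~\ref{lem:product} uses only that the answer is unchanged when the walls that are not tight at it are dropped. This remains true, because a small step toward a point with smaller $f$, or with equal $f$ and smaller norm, would stay in $K_b$ and improve the answer.
\end{remark}

\section{Concluding remarks}

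We proved a tradeoff between projection, separation and membership queries, both for one RGO call and for uniform sampling as a whole. It shows that $1/d^2$ is, up to a constant factor, the largest stepsize at which the RGO can have constant cost. It also determines the membership complexity of both tasks, up to logarithmic factors, when projections are few and separation queries are absent.

Several questions remain. First, we do not know whether the factor $(p+1)^2$ in \eqref{eq:tradeoff} is optimal when $p$ grows polynomially. Second, our bounds leave room for a sampler that beats $d^2$ total queries by making many projection or separation queries. In particular, they do not determine the complexity of the RGO with projections alone. Third, Theorem~\ref{theo:rgo} does not bound the amortized cost of many calls that share information. Its hard body has only $\cO(L)$ hidden walls, which could be learned once and reused. For algorithms with memory, only the total bound of Theorem~\ref{theo:sampling} applies.

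\newpage
\appendix
\begin{center}
\Large\bf Appendices
\end{center}

Appendix~\ref{appendix:tech} states two known results and proves Lemmas~\ref{lem:params} and~\ref{lem:cov}. Appendix~\ref{appendix:upper} proves Theorem~\ref{theo:upper}.

\section{Technical results and proofs}
\label{appendix:tech}

\begin{theorem}[Brascamp--Lieb and Talagrand inequalities; see \cite{BL00}]\label{theo:slc}
Let $\mu\propto e^{-V}$ be a probability measure, where $V$ may take the value $+\infty$ and $V-\kappa\norm\cdot^2/2$ is convex for some $\kappa>0$. Then every $1$-Lipschitz function has variance at most $1/\kappa$ under $\mu$. Moreover, the $2$-Wasserstein distance satisfies $W_2(\nu,\mu)^2\le(2/\kappa)\KL(\nu\|\mu)$ for every probability measure $\nu$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~5.39]{Ver12}}]\label{theo:sv}
There are universal constants $C_2,c_2>0$ such that, for every $r\ge0$, all singular values of a uniform random matrix in $\{\pm1\}^{n'\times k}$ with $n'\ge k$ lie within $C_2\sqrt k+r$ of $\sqrt{n'}$ with probability at least $1-2e^{-c_2r^2}$.
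\end{theorem}

\subsection{Proof of Lemma~\ref{lem:params}}
\label{appendix:params}

We choose a small $\kappa>0$ depending on $\gamma$, then $c_1\le\kappa/4$ depending on $\kappa$ and $\gamma$, and finally $N_0$. Set
\[
\Lambda=(p+1)\sqrt{\log(p+2)},\qquad\Delta=\kappa/\Lambda,\qquad k=\lfloor\Delta^2N\rfloor,\qquad n=N-k .
\]
For large $N$, cheapness gives $p+1\le2c_1\sqrt N/\log N$ and $p+2\le N$. Hence
\[
\Delta^2N\ge\frac{\kappa^2\log N}{4c_1^2}\ge4\log N .
\]
It follows that $k\ge\Delta^2N/2\ge2\log N$, which gives the condition on $k$ in \eqref{eq:params} for large $N$. Since $\Delta\le2\kappa$, for small $\kappa$ we also have $n\ge N/2$ and $\delta\le2\Delta\le\gamma$.

The function $\delta\mapsto\delta\sqrt{2\log(1/\delta)}$ is increasing near $0$. Also $\log\Lambda\le2\log(p+2)$ and $1/\log(p+2)\le2$. Therefore
\[
(p+1)\lambda\delta\le2(p+1)\Delta\sqrt{2\log(\Lambda/\kappa)}\le4\kappa\sqrt{1+\log(1/\kappa)} .
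\]
The right side tends to $0$ with $\kappa$. So we can ensure that $2mp/n=18p\lambda\delta/\gamma\le\gamma^2/3$. The other two terms of \eqref{eq:budget}, divided by $nk$, satisfy
\[
\frac{2s}n\le4c_1,\qquad\frac{q\log(n+1)}{nk}\le\frac{4q\Lambda^2\log N}{\kappa^2N^2}\le\frac{4c_1}{\kappa^2}.
\]
Both are at most $\gamma^2/3$ when $c_1$ is small, and \eqref{eq:budget} follows. \qed

\subsection{Proof of Lemma~\ref{lem:cov}}
\label{appendix:cov}

Let $\mathcal E$ be the event that $\opnorm b\le2\sqrt n$ and that every matrix obtained from $b$ by deleting $4k$ rows has least singular value at least $\sqrt n/2$. There are at most $\exp(4n\delta^2\log(e/(4\delta^2)))$ such submatrices. Apply Theorem~\ref{theo:sv} with $r=\sqrt n/4$ and take a union bound. For small $\delta$, a uniform $b$ violates $\mathcal E$ with probability at most $e^{-c_3n}$, where $c_3>0$ is universal.

Under $\PP_0$ and given $t$, the density of $b$ relative to the uniform law has second moment at most $(1+\delta^2)^n\le e^k$, by Lemma~\ref{lem:planted}(a). Hence, for small $\delta$,
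\[
\PP_0(\mathcal E^c)\le e^{(k-c_3n)/2}\le e^{-k}\le\gamma .
\]
Under $\PP_0$ and given $b$, the point $w$ is uniform on $G_b^0$. Lemma~\ref{lem:planted}(b) and Markov's inequality thus show that $\vol(G_b)\ge\vol(G_b^0)/2$, except with $\PP_0$-probability $2\gamma$. Both events therefore hold with $\PP$-probability at least $1-4\gamma$. Fix a matrix $b$ for which they hold.

Let $(z,t)$ be uniform on $G_b^0$, and write $X_i=X(b_i,t)$. The marginal of $t$ is proportional to $e^{-V}$ on a convex subset of the cube, where
\[
V(t)=\sum_i\psi(X_i),\qquad\psi(r)=-\log(1+\min\{r,1\}).
\]
The function $\psi$ is convex on $(-1,\infty)$, and $\psi''\ge1/4$ on $(-1,1)$. At every $t$ in the cube, the number of indices with $X_i\ge1$ is at most $\norm{bt}^2/n\le4k$. So along any segment with unit direction $\theta$, the second derivative of the convex function $V$ is almost everywhere at least
\[
\frac1{4n}\sum_{i:X_i<1}\inner{b_i}\theta^2\ge\frac1{16}.
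\]
Thus Theorem~\ref{theo:slc} applies to the law of $t$ with $\kappa=1/16$.

Let $(\theta_z,\theta_t)$ be a unit vector, and let $Y=\inner{\theta_z}z+\inner{\theta_t}t$. Given $t$, the $z_i$ are independent and uniform on $[-1,\min\{X_i,1\}]$. The conditional variance of $Y$ is therefore at most $1/3$. Its conditional mean is Lipschitz in $t$, with constant
\[
\frac{\opnorm b}{2\sqrt n}\norm{\theta_z}+\norm{\theta_t}\le\sqrt2 .
\]
Hence $Y$ has variance at most $1/3+32\le33$. Conditioning on $G_b$, which has probability at least $1/2$, at most doubles the variance. Since $K_b=9(G_b-w_0)$, we conclude that $\opnorm{\Cov(\pi_{K_b})}\le81\cdot66\le6000$. \qed

\section{Proof of Theorem~\ref{theo:upper}}
\label{appendix:upper}

Let $J\ge3$ and $T\ge1$ be integers to be chosen. Set $h=1/(d^2\log J)\le\eta$ and $h'=h\eta/(h+\eta)$. Given $(x,y)$, start from $x_0=x$ and perform $T$ iterations of
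\[
y_j\sim\cN(x_j,hI_d),\qquad o_j=\frac{hy+\eta y_j}{h+\eta},\qquad x_{j+1}\sim\cN(o_j,h'I_d)|_K .
\]
This is the proximal sampler with stepsize $h$ for the target $\nu_y=\cN(y,\eta I_d)|_K$. To carry out the last step, draw from $\cN(o_j,h'I_d)$ until a membership query succeeds. After $J$ unsuccessful draws, declare failure and return $x$. If there is no failure, return $x_T$.

\textbf{Cost and failure probability.} Consider the ideal chain, which has no cap on the number of draws. It preserves $\nu_y$, so $(x_j,y)$ has the same law as $(x,y)$. Consequently, $o_j-x_j\sim\cN(0,h'I_d)$ is independent of $x_j\sim\pi_K$. Thus $o_j$ has density $\ell(o)/\vol(K)$, where $\ell(o)$ is the mass that $\cN(o,h'I_d)$ gives to $K$. Given $o_j=o$, the expected number of capped draws is at most $\min\{J,1/\ell(o)\}$, and the failure probability is at most $\min\{1,1/(J\ell(o))\}$. After averaging, these quantities are at most $W$ and $W/J$, where
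\[
W=\frac1{\vol(K)}\int_{\R^d}\min\{1,J\ell(o)\}\,\D o .
\]
Let $E$ be a standard exponential variable, and let $r=\sqrt{2h(\log J+E)}$. A separating halfspace gives $\ell(o)\le\exp(-\mathrm{dist}(o,K)^2/(2h))$, so $\min\{1,J\ell(o)\}\le\Pr(\mathrm{dist}(o,K)\le r)$. By (A1), $K+B(0,r)\subseteq(1+r)K$. Since $dr\le\sqrt{2+2E}\le(3+E)/2$, we obtain $W\le\E e^{dr}\le2e^{3/2}\le9$. The expected number of queries is therefore at most $9T$, and the total failure probability is at most $9T/J$.

\textbf{Convergence.} Let $\mu=\cN(o,h'I_d)|_K$ and $\mu'=\cN(o',h'I_d)|_K$, with means $\bar x$ and $\bar x'$. Applying Theorem~\ref{theo:slc} in both directions gives
\[
W_2(\mu,\mu')^2\le h'\big(\KL(\mu\|\mu')+\KL(\mu'\|\mu)\big)=\inner{o-o'}{\bar x-\bar x'}\le\norm{o-o'}\,W_2(\mu,\mu').
\]
So, for fixed $y$, one ideal iteration contracts $W_2$ by the factor $\eta/(\eta+h)\le e^{-h/(2\eta)}$. Initially, $\E W_2(\delta_x,\nu_y)\le2\sqrt{\eta d}$. The Gaussian step of the last iteration turns a $W_2$ distance $D$ into a total variation distance of at most $D/\sqrt h$. Hence the ideal chain satisfies
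\[
\E\,\TV\big(\Law(x_T\mid x,y),\nu_y\big)\le2\sqrt{\eta d/h}\;e^{-(T-1)h/(2\eta)} .
\]
Take $J=\lceil(d/\epsilon)^{C}\rceil$ for a large universal constant $C$, and $T=1+\lceil(2\eta/h)\log(4\sqrt{\eta d/h}/\epsilon)\rceil$. Then $T=\cO(d^2\eta\log^2(d/\epsilon))$, and both this error and $9T/J$ are at most $\epsilon/2$. \qed

\end{document}
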